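# Adam with or without Backpropagation: Lower Bounds for Gaussian Forward Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Kuang and Wei found that Adam loses its advantage when backpropagation is replaced by forward gradients, and suggested repairing it by reweighting past gradients. We bound what any such repair can achieve. Our optimizer is arbitrary, but it observes only one Gaussian direction and its directional derivative per fresh sample. Suppose the gradient noise has variance at least $\sigma^2$ and bounded **energy**, a weighted inverse fifth moment of the distance between two stochastic gradients. Then every objective on $\mathbb R^n$ has a small linear tilt on which the expected squared gradient norm after $T\ge n$ passes is $\Omega(n\sigma^2/T)$, even if the optimizer knows the noise law. Forward SGD attains this order on an isotropic quadratic, and the exponent five cannot be lowered. For such a quadratic with sparse noise and accuracy $\epsilon\ge e^{-cn}$, suitably scheduled Adam with backpropagation needs $O(\log^3(n/\epsilon))$ steps, while every forward gradient optimizer needs $\Omega(n/\epsilon^2)$ passes.

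## 1 Introduction

The forward gradient $(\nabla f(\theta)\cdot v)v$, with $v$ a standard Gaussian vector, is an unbiased gradient estimate that takes one forward pass [2]. Gao, Kuang and Wei [1] feed it to a generic first-order optimizer $\mathcal M$. They prove convergence when $\mathcal M$ is SGD. When $\mathcal M$ is Adam [3], they observe much slower training than with backpropagation, and they propose looking for a version of Adam with adaptive weights on past gradients.

Forward gradients multiply the second moment of a stochastic gradient by $n+2$, so one might hope that a repaired Adam would be only about $n$ times slower than the original. A variance calculation cannot decide this. Adam is nonlinear, and under backpropagation it can exploit the shape of the noise as well as its size. We show that a Gaussian projection removes most of this opportunity.

We make three contributions, all for optimizers that see one Gaussian directional derivative per fresh sample and see neither loss values nor sample identities.

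1. We bound the Fisher information of a random projection of any noise law of finite energy. This gives a lower bound for every optimizer, near every objective whose noise has bounded energy.
2. We show that this bound is sharp on an isotropic quadratic. Forward SGD matches it up to a factor depending only on the energy, and neither the exponent five nor the dependence on the energy can be improved. When independent noise vectors are asymptotically orthogonal, we also find the exact constant in high dimension.
3. We construct a problem on which Adam with backpropagation is faster than every forward gradient optimizer by a factor $e^{\Omega(n)}$, at accuracy $e^{-cn}$.

## 2 Related Works

Duchi et al. [4] prove dimension-dependent lower bounds for two-point stochastic convex optimization, and Xia and Yuan [5] study joint bounds in dimension and accuracy for nonconvex problems. In such bounds the adversary chooses the noise. They leave open whether an optimizer can do much better on the noise laws that favor Adam. Our bound holds for each noise law separately, at the price of fixing the directions to be Gaussian, as [1, 2] do.

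The closest works on specific optimizers are by Chen et al. [6], who compute the asymptotic covariance of averaged SGD with random directions, and by Dbouk et al. [7], who show that the second moments of zeroth-order Adam become nearly equal across coordinates. Neither restricts arbitrary optimizers. With full gradients, gains of adaptive methods over SGD are proved in [8, 9]. The lower bound for SGD in [9] also uses noise that is usually zero.

Our projection bound combines two known ideas. One is Kaufman's Fourier method [10], by which finite Riesz energy gives Sobolev regularity of typical projections [11]. The other is the Lions–Villani estimate for square roots of nonnegative functions [12], of which we prove a weighted form. Reeves [13] uses a related two-copy computation and a weighted Cauchy–Schwarz inequality to bound the relative entropy of smoothed projections. Weak convergence of typical projections is classical [14, 15], and [16] bounds Fisher information through characteristic functions. The passage from information to risk follows van Trees and Efroimovich [17, 18], and our nonlinear upper bounds use Le Cam's one-step estimator [19]. To our knowledge, the sharp energy bound on Fisher information and its consequences for optimization are new.

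## 3 Method and Algorithm

### 3.1 Information in a Forward Gradient

Let $\xi\in\mathbb R^n$ be a gradient noise vector, with mean zero and finite second moment. Along $v\sim\mathcal N(0,I_n)$ it contributes $v\cdot\xi$ to the directional derivative. We allow an additional numerical error $\tau Z$, where $Z\sim\mathcal N(0,1)$ is independent and $\tau\ge0$. Exact arithmetic is the case $\tau=0$.

**Definition 1.** *Let $\xi'$ be an independent copy of $\xi$, and put*

$$r^2=\|\xi\|^2+\tau^2,\qquad r'^2=\|\xi'\|^2+\tau^2,\qquad d^2=\|\xi-\xi'\|^2+2\tau^2,\qquad \sigma^2=\mathbb E r^2 .$$

*Assume $\sigma>0$. The energy of the noise is*

$$\mathcal E=\sigma^3\,\mathbb E\left[\frac{\sigma^2+rr'}{d^5}\right].$$

The energy is scale invariant. It is moderate when two independent stochastic gradients are rarely much closer than $\sigma$. It requires neither independent coordinates nor a density on $\mathbb R^n$.

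For a $C^1$ density $p$ on $\mathbb R$, write $J(p)=\int_{p>0}(p')^2/p$ for its Fisher information.

**Theorem 1.** *If $\mathcal E<\infty$, then for almost every $v$ the variable $v\cdot\xi+\tau Z$ has a $C^1$ density $p_v$, and*

$$\mathbb E_v\,J(p_v)^2\le\frac{250\,\mathcal E}{\sigma^4},\qquad 
\mathcal I(\xi):=\mathbb E_v\left[J(p_v)\,vv^\top\right]\preceq\frac{28\sqrt{\mathcal E}}{\sigma^2}\,I_n .$$

The proof is in Appendix A. The full vector $\xi$ may have infinite Fisher information, so this is not a data processing inequality.

### 3.2 Optimization using Forward Gradients

Let $f(\theta)=\mathbb E_\omega F(\theta,\omega)$ be a differentiable objective, not necessarily convex. We assume that $\nabla F$ is jointly measurable and that $\xi_\theta=\nabla F(\theta,\omega)-\nabla f(\theta)$ has mean zero and finite second moment. Denote the quantities of Definition 1 for $\xi_\theta$ by $\sigma_\theta$ and $\mathcal E_\theta$. For $b\in\mathbb R^n$, the *tilted* problem is

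$$F_b(\theta,\omega)=F(\theta,\omega)-b\cdot\theta,\qquad f_b(\theta)=f(\theta)-b\cdot\theta .$$

Tilting changes neither the curvature nor the noise.

**Algorithm 1** Forward gradient optimizer with unlimited memory

> **Require:** a query domain $\Theta\subseteq\mathbb R^n$ and a measurable, possibly randomized rule $\mathcal M$
>
> **for** $t=0,\dots,T-1$ **do**
>
> $\quad\theta_t\leftarrow\mathcal M\big((v_s,y_s)_{s<t}\big)\in\Theta$
>
> $\quad$draw $v_t\sim\mathcal N(0,I_n)$, $\omega_t$ and $Z_t$ independently
>
> $\quad y_t\leftarrow\nabla F_b(\theta_t,\omega_t)\cdot v_t+\tau Z_t$
>
> **end for**
>
> $\theta_T\leftarrow\mathcal M\big((v_s,y_s)_{s<T}\big)$

The rule may know $f$ and all the noise laws, but not $b$. It can form the forward gradients $y_tv_t$, so the model contains the generic optimizer of [1], with any momentum, clipping, preconditioning or adaptive weighting.

**Theorem 2.** *Suppose $\mathcal E_\theta\le\mathcal E$ and $\sigma_\theta\ge\sigma$ for all $\theta\in\Theta$. Put*

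$$\Lambda=\sup_{\theta\in\Theta}\|\mathcal I(\xi_\theta)\|_{\rm op}\le 28\sqrt{\mathcal E}/\sigma^2 .$$

*For every $\mathcal M$, $T$, $\delta>0$ and matrix $W\succeq0$, each of the following holds for some $b\in[-\delta,\delta]^n$:*

$$\mathbb E\left[\nabla f_b(\theta_T)^\top W\,\nabla f_b(\theta_T)\right]\ge\frac{\operatorname{tr}W}{T\Lambda+\pi^2/\delta^2},\tag{1}$$

$$\mathbb E\min_{0\le k\le T}\|\nabla f_b(\theta_k)\|^2\ge\frac{(T+1)^{-2/n}\;n}{T\Lambda+\pi^2/\delta^2}.\tag{2}$$

The proof is in Appendix B. Inequality (2) also bounds the criterion $\min_k\mathbb E\|\nabla f_b(\theta_k)\|^2$ of [1]. Its extra factor is bounded below whenever $T\le e^{O(n)}$.

Inequality (1) limits preconditioning. Take a quadratic with Hessian $H\succ0$ and a fixed noise law of covariance $\Sigma$ and bounded energy, with $\tau=0$. Averaging backpropagated gradients and solving for the minimizer gives excess loss $\operatorname{tr}(H^{-1}\Sigma)/(2T)$. With $W=H^{-1}/2$, every forward gradient optimizer has excess loss $\Omega(\operatorname{tr}(H^{-1})\operatorname{tr}(\Sigma)/T)$ on some tilt, for large $T$.

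### 3.3 Optimality of Forward SGD

The *model problem* is $F(\theta,\xi)=\frac12\|\theta\|^2+\xi\cdot\theta$ on $\Theta=\mathbb R^n$, with a fixed noise law. Here $\nabla f_b(\theta)=\theta-b$. Its minimax error is

$$\mathcal R_T(\delta)=\inf_{\mathcal M}\ \sup_{b\in[-\delta,\delta]^n}\mathbb E\|\nabla f_b(\theta_T)\|^2 .$$

**Theorem 3.** *On the model problem, forward SGD with suitable deterministic learning rates has error at most $(n+2)(\sigma^2+n\delta^2)/T$ for every $b\in[-\delta,\delta]^n$. If $\mathcal E<\infty$ and $T\ge n$, then*

$$\frac{1}{28\sqrt{\mathcal E}+10}\cdot\frac{n\sigma^2}{T}\ \le\ \mathcal R_T\!\left(\frac{\sigma}{\sqrt n}\right)\ \le\ \frac{6n\sigma^2}{T}.$$

Under the hypotheses of the next theorem, the best constant depends on the noise only through the law of its length.

**Theorem 4.** *Let $\tau=0$, and let $\xi_n\in\mathbb R^n$ be noise vectors with $\sigma=1$ and uniformly bounded energy. Suppose that $\xi_n\cdot\xi_n'\to0$ in probability and $\|\xi_n\|\to R$ in distribution. Then $RZ$ has a $C^1$ density with finite Fisher information $J_*$, and*

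$$\|\mathcal I(\xi_n)-J_*I_n\|_{\rm op}\to0 .$$

*On the model problem this has two consequences.*

1. *If $R=1$, $T/n\to\infty$ and $\delta=(nT)^{-1/4}$, then $\mathcal R_T(\delta)=(1+o(1))\,n/T$, and forward SGD attains this error.*
2. *If each $\xi_n$ has a finite fourth moment, then both $\liminf_T T\mathcal R_T(1)/n$ and $\limsup_T T\mathcal R_T(1)/n$ tend to $1/J_*$ as $n\to\infty$.*

Both theorems are proved in Appendix C. The optimizer for part 2 applies a scalar nonlinearity to the directional derivative.

## 4 Examples

### 4.1 An Exponential Gap for Adam

Adam updates each coordinate by

$$\theta_t=\theta_{t-1}-\alpha_t\frac{\hat m_t}{\sqrt{\hat s_t}+\epsilon_0},\qquad 
\hat m_t=\frac{\sum_{k=1}^t\beta_1^{t-k}g_k}{\sum_{k=1}^t\beta_1^{t-k}},\qquad 
\hat s_t=\frac{\sum_{k=1}^t\beta_2^{t-k}g_k^2}{\sum_{k=1}^t\beta_2^{t-k}},$$

where $g_k$ is the stochastic gradient at $\theta_{k-1}$ and $0/0=0$.

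Define *sparse noise* by choosing eight coordinates uniformly at random and letting $\xi$ be uniform on the unit sphere of their span. Its covariance is $I_n/n$, so both the curvature and the noise covariance of the model problem are isotropic.

**Theorem 5.** *Fix $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$. There are $c,C,n_0>0$, depending only on $\beta_1,\beta_2$, such that the following holds for $n\ge n_0$ and $e^{-cn}\le\epsilon\le\frac12$, on the model problem with sparse noise and $\tau=0$.*

1. *Let $0\le\epsilon_0\le\epsilon/(16\sqrt n)$. Adam with backpropagation, started at $0$ with a deterministic step-decay schedule, reaches $\mathbb E\|\nabla f_b(\theta_T)\|^2\le\epsilon^2$ for every $b\in[-1,1]^n$ in $T\le C\log^3(n/\epsilon)$ steps.*
2. *For every $\mathcal M$ in Algorithm 1 and every $T\le n/(100\epsilon^2)$, some $b\in[-1,1]^n$ has $\mathbb E\min_{k\le T}\|\nabla f_b(\theta_k)\|^2>\epsilon^2$.*

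*For each fixed $\mathcal M$ and $T$, both conclusions also hold for some noise law that is uniform on finitely many sparse unit vectors.*

The proof is in Appendix D. The default values $(\beta_1,\beta_2)=(0.9,0.999)$ are allowed, and the last sentence places the example within the finite-sum assumptions of [1]. At $\epsilon=e^{-cn}$, Adam uses $O(n^3)$ backward passes, while every forward gradient optimizer needs $e^{\Omega(n)}$ passes.

The gain in part 1 comes from Adam and not from backpropagation alone. SGD with backpropagation and deterministic learning rates has $\theta_T-b=-c_0b-\sum_{t=1}^Tc_t\xi_t$ with $\sum_{t=0}^Tc_t=1$. Its error is therefore at least $1/(T+1)$ when $\|b\|\ge1$.

The loss in part 2 comes from the Gaussian directions. The proof of part 1 treats each coordinate separately. It thus also applies when each Adam step uses $n$ forward passes along the coordinate axes, even on independent samples.

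### 4.2 The Exponent Five Is Sharp

**Theorem 6.** *Let $n\ge6$, $\tau=0$ and $0<s<5$. There are noise laws indexed by $N\ge4$, with $\|\xi\|\le7$, $\sigma^2\ge3/4$ and $\mathbb E\|\xi-\xi'\|^{-s}\le C$, whose energies $\mathcal E_N$ are finite and tend to infinity, and for which*

$$\limsup_{T\to\infty}T\,\mathcal R_T(1)\le\frac{Cn}{\sqrt{\mathcal E_N}} .$$

*Here $C$ is an absolute constant.*

The proof is in Appendix E. Theorem 2 gives the reverse inequality up to an absolute constant, so the factor $\sqrt{\mathcal E}$ is optimal. Since the right side tends to zero, no inverse moment of order below five can replace the energy.

### 4.3 Minibatches

A finite data set gives discrete noise, whose energy is infinite when $\tau=0$. For well-separated minibatches, a very small numerical error makes it bounded.

**Proposition 7.** *Let the minibatch be a uniform $B$-element subset of $m\ge16B$ examples. Suppose every batch has $\|\xi\|\le\rho$, and any two batches that differ by $j$ replacements satisfy $\|\xi-\xi'\|^2\ge\lambda\rho^2j/B$, where $\lambda>0$. Then for $0<\tau\le\rho$,*

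$$\mathcal E\le91\,\lambda^{-5/2}+2\binom mB^{-1}(\rho/\tau)^5 .$$

The proof is in Appendix F. For the MNIST setting of [1], with $m=60000$ and $B=64$, the second term is at most $2$ once $\tau\ge10^{-38}\rho$. We have not measured $\lambda$ for their network.

## 5 Conclusions

With Gaussian forward gradients and noise of bounded energy, no weighting of past gradients beats the order $n\sigma^2/T$ uniformly over small tilts. Forward SGD already attains this order on the model problem. With backpropagation, Adam can beat it exponentially. Hence no modification of the optimizer alone can recover Adam's performance on all problems at a cost polynomial in $n$.

These are local statistical bounds. They do not determine the slower worst-case rate over all nonconvex objectives, and they do not exclude gains early in training. They also leave room for methods that choose their directions, use loss values, or take several directions on one minibatch. Section 4.1 shows that choosing the directions can be enough.

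## A Appendix (Proof of the Projection Bound)

We write $H^k$ for the $L^2$ Sobolev spaces, and $yp$ for the function $y\mapsto yp(y)$.

**Lemma 8.** *Let $p$ be a density with $p,\,yp\in H^2(\mathbb R)$, and let $\sigma>0$. Put*

$$w(y)=\sigma^2+y^2,\qquad Q(p)=\sigma^2\|p''\|_2^2+\|(yp)''\|_2^2 .$$

*Then $\sqrt p\in H^1(\mathbb R)$, and for every measurable set $E$,*

$$\left(\int_{E\cap\{p>0\}}\frac{(p')^2}{p}\right)^2\le11\,Q(p)\int_E\frac{dy}{w}.\tag{3}$$

*In particular, $J(p)^2\le11\pi\,Q(p)/\sigma$.*

*Proof.* The function $p$ is $C^1$ and $p'$ is bounded. Both $yp'=(yp)'-p$ and $yp''=(yp)''-2p'$ lie in $L^2$. Integration by parts gives $2\int yp'p''=-\|p'\|_2^2$, so

$$Q(p)=\|\sqrt w\,p''\|_2^2+2\|p'\|_2^2 .$$

For $\eta>0$, let $A_\eta=\int w(p')^4/(p+\eta)^2$, which is finite. The function $w(p')^3/(p+\eta)$ and each term of its derivative are integrable, so the derivative has integral zero. Thus

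$$A_\eta=\int\frac{3w(p')^2p''+w'(p')^3}{p+\eta}\le\sqrt{A_\eta}\left(3\|\sqrt w\,p''\|_2+2\|p'\|_2\right)\le\sqrt{A_\eta}\sqrt{11\,Q(p)},$$

where we used $|w'|\le2\sqrt w$ and Cauchy–Schwarz. Hence $A_\eta\le11Q(p)$. By Cauchy–Schwarz again,

$$\left(\int_E\frac{(p')^2}{p+\eta}\right)^2\le11\,Q(p)\int_E\frac{dy}w .$$

Letting $\eta\downarrow0$ gives (3), and $\int_{\mathbb R}1/w=\pi/\sigma$. Finally, the functions $\sqrt{p+\eta}-\sqrt\eta$ are bounded in $H^1$ and converge to $\sqrt p$ in $L^2$, so $\sqrt p\in H^1$. □

*Proof of Theorem 1.* Let $Y=v\cdot\xi+\tau Z$ and $Y'=v\cdot\xi'+\tau Z'$, with the same $v$ and an independent $Z'$. Put $\Delta=Y-Y'$ and $\phi_v(z)=\mathbb E[e^{izY}\mid v]$. Then

$$\mathbb E_v|\phi_v(z)|^2=\mathbb E\,e^{iz\Delta},\qquad \mathbb E_v|\phi_v'(z)|^2=\mathbb E\left[YY'e^{iz\Delta}\right].$$

Now condition on $\xi,\xi'$ instead of $v$. The variables $Y,Y',\Delta$ are then jointly Gaussian and centered, with variances $r^2,r'^2,d^2$. With conditional covariances,

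$$\mathbb E[e^{iz\Delta}\mid\xi,\xi']=e^{-z^2d^2/2},$$

$$\mathbb E[YY'e^{iz\Delta}\mid\xi,\xi']=\left(\operatorname{Cov}(Y,Y')-z^2\operatorname{Cov}(Y,\Delta)\operatorname{Cov}(Y',\Delta)\right)e^{-z^2d^2/2}.$$

The last expression has absolute value at most $rr'(1+z^2d^2)e^{-z^2d^2/2}$. The fourth and sixth Gaussian moments are $3$ and $15$, so

$$\mathbb E_v\,\frac1{2\pi}\int z^4\left(\sigma^2|\phi_v|^2+|\phi_v'|^2\right)dz\le\frac1{\sqrt{2\pi}}\,\mathbb E\frac{3\sigma^2+18rr'}{d^5}\le\frac{18\,\mathcal E}{\sqrt{2\pi}\,\sigma^3}.\tag{4}$$

For almost every $v$ the integral is finite, and $\phi_v,\phi_v'$ are bounded. By Plancherel's theorem, the conditional law of $Y$ has a density $p_v$ with $p_v,\,yp_v\in H^2$, and the left side of (4) equals $\mathbb E_vQ(p_v)$. Lemma 8 gives

$$\mathbb E_vJ(p_v)^2\le198\sqrt{\pi/2}\;\mathcal E/\sigma^4\le250\,\mathcal E/\sigma^4 .$$

For a unit vector $u$ we have $\mathbb E(v\cdot u)^4=3$. Therefore $u^\top\mathcal I(\xi)u\le\sqrt{750\,\mathcal E}/\sigma^2\le28\sqrt{\mathcal E}/\sigma^2$. □

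## B Appendix (Proof of the Lower Bound)

*Proof of Theorem 2.* Draw $b$ from the density

$$\nu(b)=\prod_{j=1}^n\delta^{-1}\cos^2\!\left(\frac{\pi b_j}{2\delta}\right)\quad\text{on }[-\delta,\delta]^n .$$

Its score $\nabla\log\nu$ has second moment matrix $\pi^2\delta^{-2}I_n$. It suffices to prove (1) and (2) on average over $b$.

**Information in the posterior.** Let $X$ consist of the random seed of $\mathcal M$ and all pairs $(v_t,y_t)$. Let $p_t$ be the density of Theorem 1 for the noise $\xi_{\theta_t}$ and the direction $v_t$. It satisfies the hypotheses of Lemma 8 almost surely, because $v_t$ is independent of $\theta_t$. Fourier inversion shows that it depends measurably on $(\theta_t,v_t)$.

Each $\theta_t$ is a function of the seed and the earlier observations. The density of $b$ given $X$ is therefore

$$q(b)\ \propto\ \nu(b)\prod_{t<T}p_t(\eta_t),\qquad \eta_t=y_t-v_t\cdot\nabla f(\theta_t)+v_t\cdot b .$$

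By Lemma 8, each $\sqrt{p_t(\eta_t)}$ is bounded and locally $H^1$ as a function of $b$. The function $\sqrt\nu$ is Lipschitz with compact support. Hence $\sqrt q\in H^1(\mathbb R^n)$, and

$$\mathbf J(q):=\int_{q>0}\frac{\nabla q\,\nabla q^\top}{q}=\mathbb E[SS^\top\mid X],\qquad S=\nabla\log\nu(b)+\sum_{t<T}\frac{p_t'(\eta_t)}{p_t(\eta_t)}\,v_t .$$

Given $b$, the seed, the earlier observations and $v_t$, the variable $\eta_t$ has density $p_t$. So $p_t'(\eta_t)/p_t(\eta_t)$ has conditional mean $\int p_t'=0$ and conditional second moment $J(p_t)$. All cross terms in $\mathbb E\,SS^\top$ vanish, which gives

$$\mathbb E\,\mathbf J(q)=\pi^2\delta^{-2}I_n+\sum_{t<T}\mathbb E\,\mathcal I(\xi_{\theta_t})\preceq\left(T\Lambda+\pi^2\delta^{-2}\right)I_n .\tag{5}$$

Put $c_k=\nabla f(\theta_k)$, so that $\nabla f_b(\theta_k)=c_k-b$. Below we use only that each $c_k$ is a function of $X$.

**Last iterate.** For a unit vector $u$, integration by parts and Cauchy–Schwarz give

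$$1=\left(\int u\cdot(b-c_T)\;u\cdot\nabla q\;db\right)^2\le\mathbb E\left[(u\cdot(b-c_T))^2\mid X\right]\,u^\top\mathbf J(q)u .$$

By Jensen's inequality and (5), $\mathbb E(u\cdot(b-c_T))^2\ge(T\Lambda+\pi^2\delta^{-2})^{-1}$. Summing over an eigenbasis of $W$, weighted by the eigenvalues, proves (1).

**Best iterate.** Let $h(q)=-\int q\log q$. Stam's inequality [20] states that every density on $\mathbb R^n$ with $\sqrt q\in H^1$ and finite second moment satisfies

$$h(q)\ge\frac n2\log\frac{2\pi e\,n}{\operatorname{tr}\mathbf J(q)} .$$

Let $D=\mathbb E[\min_k\|b-c_k\|^2\mid X]$, which is positive and finite. Let $\mu$ be the density of the uniform mixture of the $T+1$ laws $\mathcal N(c_k,(D/n)I_n)$. Keeping only the nearest component of $\mu$, we obtain

$$h(q)\le-\int q\log\mu\le\log(T+1)+\frac n2\log\frac{2\pi eD}{n}.$$

Thus $D\ge(T+1)^{-2/n}n^2/\operatorname{tr}\mathbf J(q)$. Jensen's inequality and (5) prove (2). □

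## C Appendix (Optimality of Forward SGD)

*Proof of Theorem 3.* Put $K=(n+2)(\sigma^2+n\delta^2)$ and $t_0=K/(n\delta^2)\ge3$. Run

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\alpha_ty_tv_t,\qquad\alpha_t=1/(t+t_0).$$

Let $a_t=\mathbb E\|\theta_t-b\|^2$. The identity $\mathbb E[(v\cdot x)^2\|v\|^2]=(n+2)\|x\|^2$ gives

$$a_{t+1}\le(1-2\alpha_t)a_t+\alpha_t^2(n+2)(a_t+\sigma^2).$$

We claim that $a_t\le K/(t+t_0)$. This holds at $t=0$. If it holds at $t$, then $a_t\le n\delta^2$, and with $u=t+t_0$,

$$a_{t+1}\le\left(1-\frac2u\right)\frac Ku+\frac K{u^2}=\frac{K(u-1)}{u^2}\le\frac K{u+1}.$$

This proves the upper bounds. The lower bound is (1) with $W=I_n$. □

**Lemma 9.** *Consider the model problem with $\tau=0$ and $\mathbb E\|\xi\|^4<\infty$. Let $\psi(v,y)$ be measurable and $C^2$ in $y$, with $\psi$, $\partial_y\psi$ and $\partial_y^2\psi$ uniformly bounded. Suppose $\mathbb E_\xi\psi(v,v\cdot\xi)=0$ for almost every $v$. Put*

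$$A=\mathbb E\left[\partial_y\psi(v,v\cdot\xi)\,vv^\top\right],\qquad B=\mathbb E\left[\psi(v,v\cdot\xi)^2\,vv^\top\right].$$

*If $A$ is invertible, then $\limsup_TT\mathcal R_T(1)\le\operatorname{tr}(A^{-1}BA^{-1})$.*

*Proof.* Implied constants here are independent of $T$ and of $b\in[-1,1]^n$. Spend $T_1=\lceil T^{2/3}\rceil$ passes at $0$, and let $\tilde\theta$ be the negative of the average forward gradient. Then $e=\tilde\theta-b$ is an average of independent centered vectors with bounded fourth moments, so $\mathbb E\|e\|^4=O(T_1^{-2})$.

Spend the remaining $T_2=T-T_1$ passes at $\tilde\theta$. With the sum taken over these passes, output

$$\theta_T=\tilde\theta-\frac1{T_2}A^{-1}\sum_t\psi(v_t,y_t)v_t .$$

Given $e$, the summands are independent, and $y_t=v_t\cdot\xi_t+v_t\cdot e$. By Taylor's theorem they have mean $Ae+O(\|e\|^2)$ and second moment matrix $B+O(\|e\|)$. Hence

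$$\mathbb E\left[\|\theta_T-b\|^2\mid e\right]\le O(\|e\|^4)+\frac{\operatorname{tr}(A^{-1}BA^{-1})+O(\|e\|)}{T_2}.$$

Take expectations and multiply by $T$. □

*Proof of Theorem 4.* **Convergence of the densities.** The characteristic function of $RZ$ is $\phi(z)=\mathbb Ee^{-z^2R^2/2}$. The hypotheses give

$$\mathbb E_v\phi_v(z)=\mathbb Ee^{-z^2\|\xi_n\|^2/2}\to\phi(z),\qquad\mathbb E_v|\phi_v(z)|^2=\mathbb Ee^{-z^2\|\xi_n-\xi_n'\|^2/2}\to\phi(z)^2 .$$

So $\mathbb E_v|\phi_v(z)-\phi(z)|^2\to0$ for each $z$. By (4), $\mathbb E_v\int z^4|\phi_v|^2$ is bounded in $n$, and by Fatou's lemma $\int z^4\phi^2<\infty$. For $M\ge1$, Cauchy–Schwarz therefore gives

$$\mathbb E_v\int_{|z|>M}(1+|z|)\,|\phi_v-\phi|\,dz=O(M^{-1/2}),$$

uniformly in $n$. The corresponding expectation over $|z|\le M$ tends to zero by bounded convergence. By Fourier inversion, $RZ$ has a $C^1$ density $p_*$, and

$$\mathbb E_v\left(\|p_v-p_*\|_\infty+\|p_v'-p_*'\|_\infty\right)\to0 .\tag{6}$$

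In particular $R>0$ almost surely. As a mixture of Gaussian densities, $p_*$ is bounded below by a positive constant on each bounded interval.

**Convergence of the information.** By (6), for each $M$,

$$\int_{-M}^M\frac{(p_v')^2}{p_v}\to\int_{-M}^M\frac{(p_*')^2}{p_*}\quad\text{in probability}.$$

Theorem 1 and Fatou's lemma bound the right side uniformly in $M$, so $J_*=J(p_*)<\infty$. By (3) and (4), the part of $J(p_v)$ coming from $|y|>M$ has expectation $O(M^{-1/2})$, uniformly in $n$. Hence $J(p_v)\to J_*$ in probability. The convergence also holds in $L^{3/2}$, because the second moments are bounded. By Hölder's inequality, any scalar function $a(v)$ satisfies

$$\left\|\mathbb E[a(v)vv^\top]\right\|_{\rm op}\le15^{1/3}\left(\mathbb E|a(v)|^{3/2}\right)^{2/3}.\tag{7}$$

Taking $a(v)=J(p_v)-J_*$ proves that $\|\mathcal I(\xi_n)-J_*I_n\|_{\rm op}\to0$.

**Part 1.** Here $J_*=1$, $n\delta^2\to0$ and $\delta^{-2}=o(T)$. Apply (1) and the first statement of Theorem 3.

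**Part 2.** The lower bound follows from (1). For the upper bound, choose $\psi_0\in C_c^\infty(\mathbb R)$ close to $-p_*'/p_*$ in $L^2(p_*)$. Then

$$a_*=\int\psi_0'\,p_*=-\int\psi_0\,p_*'\qquad\text{and}\qquad c_*=\int\psi_0^2\,p_*$$

are both as close to $J_*>0$ as we wish. Apply Lemma 9 with $\psi(v,y)=\psi_0(y)-\int\psi_0p_v$. By (6), (7) and bounded convergence, $\|A-a_*I_n\|_{\rm op}\to0$ and $B\preceq(c_*+o(1))I_n$. So $\operatorname{tr}(A^{-1}BA^{-1})/n\le c_*/a_*^2+o(1)$, and $c_*/a_*^2$ is arbitrarily close to $1/J_*$. □

## D Appendix (Proof of the Exponential Gap)

### D.1 Adam with Backpropagation

We prove part 1 of Theorem 5 for any noise whose coordinates are bounded by $1$ in absolute value and are each nonzero with probability at most $16/n$. Fix a coordinate and let $x$ be that coordinate of $\theta-b$. Initially $|x|\le1$.

**Bounded updates.** Put $U=\left((1-\beta_2)(1-\beta_1^2/\beta_2)\right)^{-1/2}\ge1$. By Cauchy–Schwarz,

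$$|\hat m_t|\le\sum_k\beta_1^{t-k}|g_k|\le(1-\beta_1^2/\beta_2)^{-1/2}\Big(\sum_k\beta_2^{t-k}g_k^2\Big)^{1/2}\le U\sqrt{\hat s_t}.$$

A step with learning rate $\alpha$ therefore moves $x$ by at most $\alpha U$.

**The schedule.** Put

$$P=\left\lceil\log_2\frac{2\sqrt n}\epsilon\right\rceil,\qquad M=\left\lceil\log\frac{10^6U^3nP}{\epsilon^2}\right\rceil,\qquad K=\lceil96UM\rceil,\qquad G=51U,\qquad\eta=\frac\epsilon{8\sqrt n}.$$

Let $\ell_0$ be the least positive integer with $G\beta_2^{\ell_0/2}\le\eta/8$, and let $\ell=\lceil16U\rceil\ell_0$. Run phases $i=0,\dots,P-1$, each made of $K$ blocks of $\ell$ steps. In phase $i$, set

$$R=2^{-i},\qquad D=\frac R{4M},\qquad\alpha=\frac D{\ell U}.$$

The moment estimates are never reset. The number of steps is $PK\ell=O(\log^3(n/\epsilon))$.

A block moves $x$ by at most $D\le R/16$, and the whole run moves it by at most $K/(2M)\le49U$. Thus $|x|\le50U$ and $|g_t|\le G$ at all times.

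**Clean blocks.** Call a block *clean* if the noise in our coordinate vanishes throughout it. Suppose a clean block starts at $x=a\ge R/4$. The negative case is symmetric. Then $a\ge\eta$, and all gradients in the block lie in $[3a/4,5a/4]$.

At step $j\ge\ell_0$ of the block, the gradients from before the block have total weight at most $\beta_1^j\le\beta_2^{j/2}$ in $\hat m$, and at most $\beta_2^j$ in $\hat s$. Hence

$$\hat m\ge\frac{3a}4-2G\beta_2^{j/2}\ge\frac a2,\qquad\sqrt{\hat s}+\epsilon_0\le\frac{5a}4+G\beta_2^{j/2}+\frac\eta2\le2a .$$

Each such step decreases $x$ by at least $\alpha/4$. With $\kappa=1/(8U)$, the block decreases $|x|$ by at least

$$\alpha\left(\frac{\ell-\ell_0}4-\ell_0U\right)\ge\frac{\alpha\ell}8=\kappa D .$$

**One phase.** Given the past, a block fails to be clean with probability at most $16\ell/n$. Since $\ell=O(\log n+cn)$, this is at most $\kappa/(4e)$ for small $c$ and large $n_0$.

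Let $V=\exp((|x|-R/4)/D)$ at the start of a block, and let $V_+$ be its value at the end. If $|x|\ge R/4$, then

$$\mathbb E[V_+\mid\text{past}]\le(e^{-\kappa}+\kappa/4)V\le(1-\kappa/4)V .$$

Otherwise $V_+\le e$. In both cases $\mathbb E[V_+\mid\text{past}]\le(1-\kappa/4)V+e$.

If the phase starts with $|x|\le R$, then initially $V\le e^{3M}$. At the end of the phase, conditionally on its start,

$$\mathbb EV\le e^{3M-K\kappa/4}+4e/\kappa\le88U .$$

By Markov's inequality, the phase ends with $|x|>R/2$ with probability at most $88Ue^{-M}$.

**All phases.** A union bound gives

$$\mathbb E x_T^2\le2^{-2P}+(50U)^2\cdot88UPe^{-M}\le\frac{\epsilon^2}{4n}+\frac{0.22\,\epsilon^2}{n}.$$

Summing over the coordinates proves part 1. □

### D.2 Any Optimizer with Forward Gradients

For sparse noise, $\sigma=r=r'=1$ and $d^2=2-2\,\xi\cdot\xi'$. Condition on $\xi'$ and on the support of $\xi$. Then $\xi\cdot\xi'$ has the law of $\lambda Y$, where $\lambda\in[0,1]$ is fixed and $Y$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^8$. The density of $Y$ is $\frac{16}{5\pi}(1-y^2)^{5/2}$. Since $1-\lambda Y\ge1-\max(Y,0)$,

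$$\mathcal E=2\,\mathbb Ed^{-5}\le2^{-3/2}\left(\frac12+\frac{16}{5\pi}\int_0^1(1+y)^{5/2}\,dy\right)<\frac54 .$$

Thus $\Lambda\le32$. Take $c\le1/8$ and $n_0$ large. For $T\le n/(100\epsilon^2)$ we then have $(T+1)^{2/n}\le2$. With $\delta=1$, the right side of (2) is at least

$$\frac n{64T+2\pi^2}\ge\frac32\epsilon^2 .$$

This proves part 2. □

### D.3 Finite Sums

Fix $\mathcal M$ and $T$. Draw independent sparse vectors $\zeta_1,\dots,\zeta_m$, and let the noise be uniform on $\{\pm\zeta_i\}$. It has mean zero and variance one. Draw $b$ from the prior of Appendix B with $\delta=1$.

Let $\Pi$ be the projection onto $[-1,1]^n$, and put $L=\min_k\|\Pi\theta_k-b\|^2$. Then $L\le4n$ and $L\le\min_k\|\nabla f_b(\theta_k)\|^2$.

With probability at least $1-T^2/m$, no index $i$ is sampled twice. Conditionally on this event, and averaging over the $\zeta_i$, the noise vectors of the run are independent sparse vectors. The argument of Appendix B with $c_k=\Pi\theta_k$ gives

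$$\mathbb EL\ge(1-T^2/m)\cdot\tfrac32\epsilon^2 .$$

Call the data set *good* if each coordinate is nonzero in at most a fraction $16/n$ of the $\zeta_i$. By the law of large numbers, this has probability tending to one as $m\to\infty$. Since $L$ is bounded, for large $m$ some good data set and some $b$ have $\mathbb EL>\epsilon^2$. Section D.1 applies to every good data set. □

## E Appendix (Sharpness of the Exponent)

*Proof of Theorem 6.* By Jensen's inequality we may assume $2\le s<5$. Let $\zeta$ be uniform on the unit ball of $\mathbb R^6\subseteq\mathbb R^n$, and put

$$\gamma=N^{-(s-1)/2},\qquad\mathcal A=\{\pm(5+l/N)e_1:\ l=1,\dots,N\}.$$

With probability $1-\gamma$, let $\xi=\zeta$. With probability $\gamma$, let $\xi=a+\zeta/(12N)$, where the center $a$ is uniform on $\mathcal A$ and independent of $\zeta$. The law is symmetric, $\|\xi\|\le7$, and $\sigma^2\ge\mathbb E\|\zeta\|^2=3/4$.

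**Inverse moments.** Let $2\le k\le5$. Since $\zeta$ has a bounded density on $\mathbb R^6$, $\mathbb E\|\zeta-\zeta'\|^{-k}$ lies between two positive absolute constants. We split $\mathbb E\|\xi-\xi'\|^{-k}$ into three parts.

- Pairs with at least one point in the unit ball contribute $O(1)$.
- Pairs with the same center contribute $\Theta(\gamma^2N^{k-1})$.
- Each center has at most two other centers at distance $i/N$, for each $i\ge1$, and the corresponding points are at least $i/(2N)$ apart. These pairs contribute $O(\gamma^2N^{k-1}\sum_ii^{-k})=O(\gamma^2N^{k-1})$.

Taking $k=s$ gives a bounded moment. Taking $k=5$ gives $\mathcal E_N=\Theta(\gamma^2N^4)=\Theta(N^{5-s})$.

**The optimizer.** Let $\Omega=\{v:\ v_1\ge1,\ v_1^2+\dots+v_6^2\le9\}$. The matrix $\Gamma=\mathbb E[\mathbf 1_\Omega(v)\,vv^\top]$ is block diagonal, with a fixed positive definite $6\times6$ block and the block $\mathbb P(\Omega)I_{n-6}$. So $\operatorname{tr}\Gamma^{-1}=O(n)$.

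Choose a smooth $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(x)=x$ on $[-\frac14,\frac14]$, and set

$$\psi(v,y)=\mathbf 1_\Omega(v)\sum_{a\in\mathcal A}\chi\big(N(y-v\cdot a)\big).$$

For $v\in\Omega$, the numbers $v\cdot a$ are at least $1/N$ apart and have absolute value at least $5$, while $|v\cdot\zeta|\le3$. Now evaluate at $y=v\cdot\xi$.

- If $\xi=\zeta$, then $\psi=\partial_y\psi=0$.
- If $\xi=a+\zeta/(12N)$, then $\psi=v\cdot\zeta/12\in[-\frac14,\frac14]$ and $\partial_y\psi=N$.

Thus $\mathbb E_\xi\psi=0$, $A=\gamma N\Gamma$ and $B\preceq\gamma\Gamma/16$. Lemma 9 gives

$$\limsup_TT\mathcal R_T(1)\le\frac{\operatorname{tr}\Gamma^{-1}}{16\gamma N^2}=O\!\left(\frac n{\sqrt{\mathcal E_N}}\right).\qquad\square$$

## F Appendix (Energy of Minibatch Noise)

*Proof of Proposition 7.* Let $j$ be the number of replacements separating two independent batches. Then $\mathbb P(j=0)=\binom mB^{-1}$. If $j\le B/2$, the second batch contains some $\lceil B/2\rceil$ elements of the first. A union bound gives

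$$\mathbb P(j\le B/2)\le2^B(B/m)^{B/2}\le2^{-B}.$$

Hence $\mathbb E[(B/j)^{5/2}\mathbf 1_{j\ge1}]\le2^{5/2}+B^{5/2}2^{-B}\le8$, and so

$$\mathbb Ed^{-5}\le8\lambda^{-5/2}\rho^{-5}+\binom mB^{-1}(2\tau^2)^{-5/2}.$$

Both $\sigma^2$ and $rr'$ are at most $2\rho^2$. Therefore $\mathcal E\le2^{7/2}\rho^5\,\mathbb Ed^{-5}$, which gives the stated bound. □
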